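# Simpler Proofs and Corrected Width Bounds for Seven Planning Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Drexler, Seipp and Geffner (2021) gave policy sketches for seven planning domains. They claimed that each is well-formed and has width at most 1 or 2, so that SIW_R solves the domain in polynomial time. We give a simpler, uniform proof of well-formedness and polynomial time. It applies to solvable instances that meet the assumptions on connectivity, initial states and available actions stated below for each domain.

We obtain the claimed widths for Floortile and Childsnack, and for Barman when no ingredient is ordered twice. For Schedule we lower the bound from 2 to 0. The remaining width claims are false, as small counterexamples show. In their place we prove that IW(k), with the claimed k, still solves every subproblem it meets. In Grid this requires adding one effect to one rule; otherwise k = 2 is needed.

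## 1 Introduction

A policy sketch tells a planner which subgoals to pursue and leaves their achievement to search. If the sketch cannot cycle and its subproblems have bounded width, a whole domain is solved in polynomial time (Bonet and Geffner 2021). The main result of Drexler, Seipp and Geffner (2021), henceforth DSG, is that seven domains of the International Planning Competition (IPC) have such sketches. Their proof goes through 27 rules twice, first eliminating them to show termination and then listing chains of atom tuples for them.

In this work, we replace the eliminations by one table of rankings and the chains by **ladders**. A ladder only has to reach its i-th rung within i steps. This suffices for the search to succeed. When the ladder is as short as an optimal plan, the optimality conditions in the definition of width follow by counting. Most of our ladders just follow a shortest path in a graph.

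The original statement cannot be proved in full, because its width bounds fail in TPP, Grid and Driverlog, and in some Barman instances. We prove the other bounds, refute these, and recover the polynomial-time conclusion in all seven domains.

We first recall width, sketches and SIW_R. We then present the method, apply it to each domain, and give the counterexamples. Related work and conclusions come last.

## 2 Planning and Width

A planning problem P has N ground atoms, an initial state, goal states, and deterministic unit-cost actions with branching factor at most b. A *trajectory* is an action sequence executable from the initial state. A *tuple* is a conjunction of atoms, and a plan for it is a trajectory whose last state satisfies it.

**Definition 1** (Lipovetzky and Geffner 2012). The *width* w(P) is the least k for which there is a chain t₀, …, tₘ of tuples with at most k atoms such that:

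1. t₀ holds initially;
2. for 0 ≤ i < m, every optimal plan for tᵢ extends by one action to an optimal plan for tᵢ₊₁;
3. every optimal plan for tₘ is an optimal plan for P.

As in DSG, problems solvable in at most one step have width 0.

The algorithm IW(k) is a breadth-first search that stops on generating a goal state. Apart from the root, it keeps a state only if that state is the first to satisfy some tuple of at most k atoms. It therefore generates O(bNᵏ) states. If w(P) ≤ k, it finds an optimal plan (Lipovetzky and Geffner 2012).

## 3 Features and Sketches

A *sketch* R is a set of rules C ↦ E over a set Φ of Boolean and nonnegative integer features of states. Conditions have the forms p, ¬p, n=0 and n>0. Effects have the forms p, ¬p, p?, n↓, n↑ and n?, where "?" allows any change. A pair of states (s, s′) satisfies a rule if C holds in s, the features change as E prescribes, and the features absent from E keep their values.

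The rules induce a graph on the truth valuations of the conditions p and n=0. A sketch is *terminating* if every closed walk in this graph decreases a numerical feature that no rule of the walk may increase. It is *well-formed* if, in addition, these valuations determine whether a state is a goal.

## 4 Serialized Iterated Width with Sketches

The subproblem P[s] starts in s. Its goal states, called *subgoals*, are the goals of P and the states s′ for which (s, s′) satisfies a rule. The algorithm SIW_R(k) solves P[s] by IW(k), moves to the state found, and repeats until it reaches a goal of P.

The *R-reachable* states are the initial state and, recursively, the closest subgoals of R-reachable non-goal states. "Closest" refers to all rules together, as in DSG's description of SIW_R and in Drexler, Seipp and Geffner (2022). Only the Barman proof depends on this reading.

**Definition 2.** A sketch has *width* at most k if w(P[s]) ≤ k for every R-reachable s of every instance. It has *effective width* at most k if no search fails in any run of SIW_R(k), however ties are broken.

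Width at most k implies effective width at most k, since IW(k) then returns closest subgoals.

## 5 Sketches for Classical Planning Domains

**Theorem 3.** On the solvable instances specified in Sections 5.2–5.8, the seven sketches are well-formed and satisfy the following bounds.

| Domain | Width claimed by DSG | Proved here |
|---|---|---|
| Floortile | 2 | width ≤ 2 |
| TPP | 1 (false) | effective width ≤ 1 |
| Barman | 2 (false in general) | width ≤ 2 if no ingredient is ordered twice; always width ≤ 3 and effective width ≤ 2 |
| Grid | 1 (false) | effective width ≤ 2, and ≤ 1 with one rule amended |
| Childsnack | 1 | width ≤ 1 |
| Driverlog | 1 (false) | effective width ≤ 1 |
| Schedule | 2 | width 0 |

With k any bound in the last column, SIW_R(k) solves the corresponding instances in polynomial time and generates O(bN^(|Φ|+k)) states.

The last sentence follows from the rest. No search fails, and termination prevents a feature valuation from recurring. Each feature takes O(N) values and is computable in polynomial time. There are thus O(N^|Φ|) searches of O(bNᵏ) states each.

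### 5.1 Proving Termination and Sketch Width

A rule *lowers* a numerical feature n if it has the effect n↓. It lowers a literal if it requires the literal and makes it false. A **ranking** is a list of such entries in which every rule lowers some entry and has no effect on earlier ones.

A ranking proves termination. On a closed walk, the earliest entry that is lowered is never raised. It cannot be a literal, so it is the required numerical feature. If no rule may increase n, a closed walk stays within n>0 or within n=0, and the two parts may be ranked separately.

In the table, a semicolon separates the rankings for n>0 and n=0, where n is the first entry. Comparing each row with the rules below shows that all seven sketches are well-formed, including the amended Grid sketch.

| Domain | Goal test | Ranking |
|---|---|---|
| Floortile | g=0 | g |
| TPP | w=0 | w, u |
| Barman | g=0 | g, ¬c₁, ¬c₂, u |
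| Grid | k=0 | l, ¬o ; k, ¬t |
| Childsnack | c_g=c_r=0 | c_g, ¬T_g, ¬K_g ; c_r, ¬T, ¬K |
| Driverlog | p=t=d_g=0 | p, ¬b, ¬l ; t, d_t, d_g |
| Schedule | p₁=p₂=p₃=0 | p₁, p₂, p₃, o |

For the width bounds, fix a subproblem P[s] and conditions C₀, …, Cₘ on states, called *rungs*. An *arrival* at Cᵢ is a trajectory of **at most i actions** whose last state is its first to satisfy Cᵢ. A trajectory is *open* if it visits no subgoal.

**Definition 4.** The rungs form a *ladder* if:

- C₀ holds in s;
- for i < m, every open arrival at Cᵢ extends by at most one action to a state satisfying Cᵢ₊₁;
- no arrival at Cₘ is open.

The ladder has *size* k if each rung is a disjunction of tuples with at most k atoms. The last rung may instead be the condition "subgoal".

**Lemma 5 (Ladders).** Let C₀, …, Cₘ be a ladder of size k.

(a) IW(k) solves P[s] with at most m actions.

(b) If every rung is a single tuple and P[s] has no plan shorter than m, then w(P[s]) ≤ k.

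*Proof.* (a) Suppose that IW(k) generates no subgoal within depth m. We show by induction that it generates a state satisfying Cᵢ within depth i. For i < m, the first such state is the root or satisfies a new tuple, so it is kept. Its search path is an open arrival, which gives the claim for i+1. For i = m we obtain an open arrival at Cₘ, a contradiction.

(b) Let cᵢ be the optimal plan length for Cᵢ, so c₀ = 0. If cᵢ ≤ i < m, the optimal plans for Cᵢ are open arrivals, so cᵢ₊₁ ≤ cᵢ + 1. Hence cₘ ≤ m, and the optimal plans for Cₘ are arrivals. They visit a subgoal, so they have length m and solve P[s] optimally. Climbing from 0 to m in m steps of at most 1 forces cᵢ = i. Every extension therefore adds exactly one action and is optimal. ∎

We omit C₀ when it is the empty tuple. To identify the arrivals, we use the fact that a shortest path leaves no time for other actions.

**Lemma 6 (Routes).** Let each state mark some nodes of a directed graph, and let δ be the distance from the nodes marked in s. Consider a trajectory in which any other node is first marked only by a *move*, an action that follows one arc from a marked node. If the trajectory marks z, it has at least δ(z) moves. If it has exactly δ(z) moves, they follow a shortest path to z.

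*Proof.* Take the move that first marks z, then the move that first marks the tail of its arc, and so on. These distinct moves form a path to z from a node marked in s. ∎

The simplest case is a vehicle whose moves change only its position. An **errand** takes it along a shortest route v₀, …, vₙ and then applies at most one more action. Routes are taken in a graph containing all its moves on open trajectories.

By Lemma 6, an open arrival at the rung at(vᵢ) consists of i moves. It therefore ends in the same state as the first i steps of the errand. Thus **if an errand reaches a subgoal, then at(v₀), …, at(vₙ), "subgoal" is a ladder of size 1.**

From now on, s is not a goal of P.

### 5.2 Floortile

Robots occupy distinct tiles of a grid. A *hole* is an unoccupied, unpainted tile. A robot can move to an adjacent hole, change its color, or permanently paint a hole directly above or below it. The goal prescribes colors for a rectangle of tiles, and the other tiles are *free*. Nothing is painted initially. As in DSG's proof, we take the free tiles to be connected.

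The feature g counts the *remaining* tiles, those lacking their goal color. The feature v says that each of them is joined to a free tile by a vertical run of remaining tiles. The only rule is {v, g>0} ↦ {g↓}.

**Theorem 7.** The Floortile sketch has width at most 2.

*Proof.* We maintain that v holds and that only goal colors have been painted, on their tiles. Initially v holds by solvability, since the last target painted in a column is painted from a free tile.

Call a remaining tile *safe* if painting it alone preserves v. If a maximal vertical run of remaining tiles meets free tiles at both ends, all its tiles are safe. Otherwise its far end is safe, and a plan for P[s] that completes any tile of the run must complete that end too. So safe tiles exist, and every plan paints one correctly.

If a trajectory paints a safe tile correctly, deleting its other paint actions gives a plan. Hence shortest plans paint once and preserve the invariant. Moreover, any trajectory of at most that length that paints a safe tile correctly is a plan.

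The unpainted tiles form a connected graph. It contains a hole, since by solvability the robots fit on the free tiles. Painting a safe tile x from an unpainted vertical neighbor y requires a hole on x and a robot on y. If x is a hole in s, mark the robots' tiles and put z = y. Otherwise mark the holes and put z = x.

Let n = δ(z). Along a shortest path z₀, …, zₙ = z, the n moves *slide* a robot or a hole to z. They change the occupancy of the endpoints only. This meets both requirements, provided we choose z₀ = y when x is occupied and y is a hole. In particular, P[s] is solvable.

Take x and y from a shortest plan. By Lemma 6, its moves form a slide or number more than n. In the latter case a slide and one color change cost no more. So some shortest plan gives a robot a the color c if necessary, slides, and lets a paint x. Let pᵢ be the robot-position atom added by its i-th move. The ladder is

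  has(a,c), (has(a,c), p₁), …, (has(a,c), pₙ), painted(x,c),

without the first rung if a already has color c.

By Lemma 6, an arrival at the rung with pᵢ consists of the color change, if needed, and a slide along a shortest path to zᵢ. For holes, apply the lemma to zᵢ₋₁, which must be vacant before the robot from zᵢ enters it. This slide leaves zᵢ₊₁ untouched, so the next move applies.

After the last move, x is a hole and a is on y. This is immediate if a slides. If a hole slides, then δ(y) ≥ n−1, so y is either zₙ₋₁ or untouched, and has the same occupant as in our plan. Finally, arrivals at painted(x,c) are plans, as shown above. Lemma 5(b) applies. ∎

### 5.3 TPP

Trucks drive on a strongly connected road graph. A truck at a market can buy a unit of a good, making it ready there, or load a ready unit. At a depot it can store a unit. The goal prescribes the stored quantities.

The feature u counts the goods that are still needed and are in no truck. The feature w is the total quantity still needed. As in DSG's formula, w is infinite once a goal quantity is exceeded. The rules are:

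- r₁ = {u>0} ↦ {u↓}
- r₂ = {w>0} ↦ {u?, w↓}

**Theorem 8.** The TPP sketch has effective width at most 1.

*Proof.* Both rules keep w finite, and units are never lost. So some needed good g has a unit in a truck, ready, or on sale. If a truck carries g, storing it is an errand for r₂. Otherwise, if a unit is ready, loading it is an errand for r₁.

In the last case, take a market M selling g and a truck nearest to M, at distance n. The ladder lists the positions on its route, then ready(g,M,1), then "subgoal". An arrival at ready(g,M,1) has time only for n drives of some truck and one purchase. That truck can now load g, satisfying r₁. Lemma 5(a) applies in each case. ∎

### 5.4 Barman

A barman with two hands can *grasp* and *leave* shots and one shaker. All containers start clean and empty on the table. Every ingredient has a dispenser, and a cocktail has two distinct ingredients. Each shot has at most one *order*, for an ingredient or a cocktail, and is *served* while it contains that beverage.

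Holding only the container concerned, the barman can:

- *fill* a clean shot with an ingredient i, which makes it *used* with i;
- *refill* an empty shot with the ingredient it is used with;
- *clean* an empty used shot or the empty shaker;
- *shake* two ingredients into their cocktail.

Whatever the other hand holds, he can:

- *empty* a held shot or the held, shaken shaker;
- *pour* the ingredient in a held shot into the shaker, if the shaker is clean or has received just one pour;
- *serve* one of two portions from the held, shaken shaker into a clean shot.

The feature g counts unserved orders. The feature u counts shots used with something other than their order, as in DSG's proof. The features c₁ and c₂ say that the shaker holds the first ingredient, respectively both ingredients, of an unserved cocktail. The rules are:

- r₁ = {¬c₁} ↦ {u?, c₁}
- r₂ = {c₁, ¬c₂} ↦ {u?, c₂}
- r₃ = {u>0} ↦ {u↓}
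- r₄ = {g>0} ↦ {g↓, c₁?, c₂?}

**Theorem 9.** The Barman sketch has width at most 2 if no ingredient is ordered twice. In general it has width at most 3 and effective width at most 2.

*Proof.* We maintain the following invariant.

- At most one container is held.
- Every shot is served or clean, except that a held shot may be empty and counted by u.
- The shaker is clean, or has one ingredient and c₁ holds, or has two and c₂ holds, or is shaken.
- The shaker is held exactly when it is shaken, and then all ingredient orders are served.

If u>0, cleaning the held shot is the only one-step plan, and it preserves the invariant. So let u=0.

To *take* a container that is not held, leave the held one, if any, and grasp the new one with that hand. Taking a held container costs nothing. Call an ingredient *suitable* if adding it turns the first false feature among c₁, c₂ true. The following routines solve P[s] whenever they are executable.

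- **A.** Take a shot with an unserved ingredient order and fill it accordingly.
- **B.** Take the shaker, shake it unless it is shaken, and serve an order.
- **C.** Empty and clean the shaker if it is shaken. Take a shot z. For a suitable i, fill and pour if z is clean, or pour and refill if z is served with i.

Let e = 2 if the shaker is shaken, and e = 0 otherwise. Any pour requires these e preparatory actions. Routine A is executable if an ingredient order is unserved, and B if c₂ holds. Otherwise C is executable with the shot of an unserved cocktail. So a shortest plan π has at most e+4 actions.

*Every shortest plan is a routine, up to order and choice of hands.* First, π cannot shake after pouring. That takes e+5 actions: the preparation, a grasp, the pour, leaving the shot, the shake, and a later action, since shaking creates no subgoal. Thus, if π serves an order unserved in s, it contains the actions of A or B.

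Otherwise π ends with the same orders served as in s. It satisfies r₁ or r₂, so it pours a suitable i from some shot z. If z were served with another beverage, then emptying, cleaning, filling, pouring and restoring it would exceed the bound. So z is clean and must be filled, or is served with i and must be replenished, most cheaply by a refill. Either requires taking z, so π contains C. By minimality, π contains nothing beyond its routine.

The invariant follows. Each routine ends holding only the container taken. A shot emptied by C is counted by u, as A would otherwise be shorter. Shaking occurs only when all ingredient orders are served, again because A would be shorter.

*The ladders.* We may assume that π has at least two actions. Suppose first that no held shot is served with a suitable ingredient. Choose a shortest routine. If it is C, we may take z clean at no extra cost. Give its actions the following rungs.

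| Action | Rung |
|---|---|
| empty the shaker | empty(shaker) |
| clean the shaker | clean(shaker) |
| leave y | ontable(y) |
| grasp z with hand h | holding(h,z) |
| fill z with i | used(z,i) |
| shake or serve | the *contains* atom added |
| pour i from z | (contains(shaker,i), used(z,i)) |

If e = 2, add clean(shaker) to the rungs for leave, grasp and fill. Each rung requires all actions of the routine up to its own, so an arrival has time for no others. Its pour, if any, is from z, as no other shot it holds contains i. It thus ends in the routine's own state, up to hands, and Lemma 5(b) gives width at most 2.

Now suppose that the held shot z is served with a suitable i. Pouring and refilling is then a shortest plan. With h′ the free hand, the ladder is

  contains(shaker,i), (contains(shaker,i), contains(z,i), handempty(h′)).

The third atom only excludes grasping and pouring a second shot served with i. It can be dropped if no ingredient is ordered twice. In any case, replacing the last rung by "subgoal" shows that IW(2) finds a shortest plan, by Lemma 5(a). So SIW_R(2) visits only R-reachable states and never fails. ∎

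### 5.5 Grid

A robot moves between the open cells of a grid and holds at most one key. It can pick up, drop or exchange keys, and open an adjacent lock with a key of matching shape. Some keys have target cells. We make DSG's assumption on locks precise as follows: every lock borders the region initially accessible to the robot, and some trajectory opens all locks.

The features l and k count closed locks and misplaced keys. The feature o says that the held key matches a closed lock, and t that it has a target. The rules are:

- r₁ = {l>0} ↦ {l↓, k?, o?, t?}
- r₂ = {l=0, k>0} ↦ {k↓, o?, t?}
- r₃ = {l>0, ¬o} ↦ {o, t?}
- r₄ = {l=0, ¬t} ↦ {o?, t}

The *amended* sketch adds the effect k? to r₃.

**Theorem 10.** The Grid sketch has effective width at most 2, and the amended sketch at most 1.

*Proof.* Let s be any reachable state. Unlocking satisfies r₁, so the accessible region is fixed on open trajectories.

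If l>0, a key for a closed lock is held or lies in this region. To see this, take a trajectory from the initial state that opens all locks, and the first of its locks that is closed in s. The key used was accessible through locks that are now open, and it cannot have left the region since.

For the amended sketch, one of four errands now applies.

| State | Errand | Rule |
|---|---|---|
| l>0, o | go next to a matching lock and open it | r₁ |
| l>0, ¬o | go to a key for a closed lock; pick up or exchange | r₃ |
| l=0, t | go to the held key's target and drop it | r₂ |
| l=0, ¬t | go to a misplaced key; pick up or exchange | r₄ |

Only the second errand uses the amendment. Without it, continue that errand's position rungs with the pairs (holding(e), at-robot(v)). Here e is the key fetched, and v runs from its cell to a neighbor of its lock. Any state satisfying one pair reaches the next by a move, and the last pair allows unlocking. This ladder has size 2. ∎

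### 5.6 Childsnack

A sandwich is made in the kitchen from a bread and a content, put on a tray there, and served from the tray at a child's table. A tray moves anywhere in one step. Allergic children need gluten-free sandwiches, which require gluten-free supplies. Ordinary sandwiches can use any supplies. Initially there are no sandwiches.

The features c_g and c_r count unserved allergic and other children. The features K and T say that some sandwich is in the kitchen or on a tray, and K_g and T_g say the same of gluten-free sandwiches. DSG's definition of K mentions only regular sandwiches, but their rule r₁ and its proof require the reading used here. The rules are:

- r₁ = {c_g>0, ¬K_g, ¬T_g} ↦ {K_g, K}
- r₂ = {c_g=0, c_r>0, ¬K, ¬T} ↦ {K}
- r₃ = {c_g>0, K_g, ¬T_g} ↦ {K_g?, K?, T_g, T}
- r₄ = {c_g=0, c_r>0, K, ¬T} ↦ {K_g?, K?, T_g?, T}
- r₅ = {c_g>0, T_g} ↦ {c_g↓, T_g?, T?}
- r₆ = {c_g=0, c_r>0, T} ↦ {c_r↓, T_g?, T?}

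**Theorem 11.** The Childsnack sketch has width at most 1.

*Proof.* We maintain that at most one sandwich is made but unserved, and that it is gluten-free if c_g>0. Exactly one rule then applies. It asks for one action: make, put on a tray, or serve. Supplies last because no sandwich is wasted and allergic children come first.

A shortest plan consists of that action, preceded by one tray move if necessary, so it preserves the invariant. If the move is necessary, take as rungs the tray's new position and the *ontray* or *served* atom added next. Their arrivals have time only for these actions, so Lemma 5(b) applies. ∎

### 5.7 Driverlog

Drivers walk along paths, board empty trucks, drive along roads, and disembark. Loading and unloading packages needs no driver. Packages, trucks and drivers may have targets. Roads strongly connect the locations where trucks and packages start and end. We assume that paths strongly connect all locations, which DSG's proof also uses.

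The features p and t count misplaced packages and trucks. The feature b says that some driver is in a truck, and l that some misplaced package is. Counting only walking, boarding and disembarking, d_g is the sum of the drivers' distances to their targets. Likewise, d_t is the least distance of a driver to the seat of a misplaced truck, or 0 if there is no such truck. The rules are:

- r₁ = {p>0, ¬b} ↦ {d_g?, d_t?, b}
- r₂ = {p>0, ¬l} ↦ {t?, d_g?, d_t?, l}
- r₃ = {p>0} ↦ {p↓, t?, d_g?, d_t?, l?}
- r₄ = {p=0, t>0, d_t>0} ↦ {d_g?, d_t↓, b?}
- r₅ = {p=0, t>0, d_t=0} ↦ {t↓, d_g?, d_t?}
- r₆ = {p=0, t=0, d_g>0} ↦ {d_g↓, b?}

**Theorem 12.** The Driverlog sketch has effective width at most 1.

*Proof.* Let s be any reachable state. If p=0, then r₄ or r₆ is satisfied in one step, or r₅ by an errand of an occupied truck.

For p>0, form a graph whose nodes are the locations x and the pairs (T,x) of a truck and a road location. A node is marked when a driver stands at x, or sits in T at x. The arcs are those of walking, driving, disembarking, and boarding a truck at its *home*, its location in s. Boarding elsewhere marks nothing new, since someone drove the truck there. So Lemma 6 applies, and by connectivity every node is reachable.

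Along a shortest path from the marked nodes, use these rungs:

- "some driver stands at x" for the node x;
- "some driver sits in T" for T's home node;
- at(T,x) for T's other nodes.

Each rung is a disjunction of atoms that first holds when its node is first marked. An arrival therefore consists of moves only. The next arc can always be taken. Only boarding is in doubt, and a truck whose home node has never been marked is still empty and at home.

If ¬b, go to a nearest truck node, which satisfies r₁. If b and ¬l, go to a node (T,x) with a misplaced package at x and load it, which satisfies r₂. If b and l, go to a node (T,x) where T carries a package with target x and unload it, which satisfies r₃. Lemma 5(a) applies. ∎

### 5.8 Schedule

A work step changes attributes of an idle object on an idle machine and occupies both. One time step frees everything. Initially everything is idle and all objects are cold. Goals concern shape, surface and color, which we order in this way.

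As DSG's proof does, we assume that each goal value can be given to a cold object by one work step that keeps it cold. We also need that this step spoils no goal on an earlier attribute.

The features p₁, p₂ and p₃ count wrong shapes, surfaces and colors. The feature h counts hot objects, and o says that something is occupied. The rules are:

- r₁ = {p₁>0} ↦ {p₁↓, p₂?, p₃?, o}
- r₂ = {p₁=0, p₂>0} ↦ {p₂↓, p₃?, o}
- r₃ = {p₁=0, p₂=0, p₃>0} ↦ {p₃↓, o}
- r₄ = {o} ↦ {¬o}

**Theorem 13.** The Schedule sketch has width 0.

*Proof.* No rule changes h, so all objects stay cold. If o holds, a time step satisfies r₄. Otherwise one work step satisfies rᵢ, for the least i with pᵢ>0. ∎

This completes the proof of Theorem 3.

## 6 Counterexamples

**Theorem 14.** Under the assumptions above, the sketches for TPP, Grid and Driverlog have width greater than 1, and the Barman sketch has width 3. Moreover, SIW_R(1) can fail with the unamended Grid sketch.

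*Proof.* In a chain as in Definition 1, the optimal plans for tᵢ have length i. Successive extensions give an optimal plan whose i-th state is the first to satisfy tᵢ. So width 1 requires an optimal plan that reaches a new atom at every step.

*TPP.* Two trucks start at a depot next to a market that sells the one unit required. The first subproblem takes three steps: drive, buy, load. In a chain of single atoms, t₃ must say that a particular truck is loaded, and t₂ must record the purchase. The other truck can make that purchase optimally, and this plan does not extend to t₃ by one action.

*Grid.* Take a row of cells 1, 2, 3, with the robot on 2 and a lock on 3. The matching key lies on its target, cell 1. A second key lies on 3 and has target 2. Holding the first key increases k, so every subgoal requires unlocking. The state in which the robot is back on 2 with the key has no new atom. IW(1) prunes it and fails.

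The amendment does not restore width 1. Extend the row leftward to a distant lock of another shape, and put its key under the robot. Picking that key up is a closest subgoal. The only shortest plan from there is left, exchange, right, unlock, and its third step reaches no new atom.

*Driverlog.* Join locations 0, …, 4 in a row by roads and paths. Put a driver at 0, trucks at 0 and 4, and packages with target 0 at 1 and 4. Boarding at 0 and then loading at 4 are one-step subgoals. Afterwards only r₃ applies. The only shortest plan is drive to 1, load, drive back, unload, and its third step reaches no new atom.

*Barman.* Order a cocktail with first ingredient j and second ingredient i. Also order j in a shot y, and i in two shots z′ and z. The following routines are successively shortest: fill z′; fill y; pour and refill y; fill z. From the resulting state, the only shortest plan pours and refills z.

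The tuple t₂ must contain a new atom about the shaker, or it would hold at the start. It must also contain contains(z,i), or it would hold after the pour alone. But these two atoms also hold after grasping and pouring z′, which increases g and so reaches no subgoal. A third atom is needed. ∎

## 7 Related Work

The sketches are those of DSG, and most of our rungs are adapted from their chains. A journal version of their paper exists (Drexler, Seipp and Geffner 2024). We have not examined its proofs, so our comparisons and corrections concern the 2021 text only.

Ladders combine known relaxations of width. Drexler, Seipp and Geffner (2022) drop the optimality of the final plan in their *satisficing width*, and they also formulate SIW_R(k). Bonet and Geffner (2024) replace chains by sets of tuples, which plays the role of our disjunctions. They note that sets can give smaller widths, and the TPP example is a case of this.

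The proof of Lemma 5(a) follows the completeness argument for IW of Lipovetzky and Geffner (2012), from whom we also adapt the term *effective width*. Nguyen (2026) uses a counting argument like that of Lemma 5(b) for chains of whole states. That paper also characterizes width through competing states, the kind of argument used in our Barman example. Lexicographic rankings are a standard tool for proving termination.

## 8 Conclusions and Future Work

Under the stated assumptions, one table of rankings and two short lemmas give polynomial-time solvability for all seven domains. The method also separates two questions: whether IW(k) reaches some subgoal, and whether a small chain leads to a closest one. The first usually takes a single shortest path. The second accounts for most of the work in Floortile and Barman, and it is where the original claims fail. We have not determined the exact widths of the TPP, Grid and Driverlog sketches in the sense of Definition 1.
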